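\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{hyp}{Hypothesis}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{Sparse PCA with Optimal Dependence on the Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the time needed to approximate the $k$-sparse principal component of a positive semidefinite matrix depends on its eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, when the optimum is at least a constant fraction of $\lambda_1$.
For relative error $\eps$, the governing quantity is
\[
T(\eps)=\max_{t\ge1}\ \prod_{i\ge2}\max\Big\{1,\ \min\Big\{t,\ \frac{\lambda_i}{\eps\lambda_1t}\Big\}\Big\}.
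\]
For every rapidly decaying spectrum we give a randomized algorithm with running time $\poly(n)\cdot T(\eps^{1+o(1)})$.
We also prove that time $\poly(n)\cdot T(\eps^{1-\gamma})$, for any one such spectrum and any $\gamma>0$, would give an exponential speed-up for satisfiability with clauses of unbounded width.

The quantity $T$ is in general much smaller than the best net of the leading eigen-subspace.
For example, if $\lambda_i=e^{-i}$ and $L=\ln(1/\eps)$, the net has about $e^{L^2/4}$ points, while our upper and lower bounds meet at $e^{(1+o(1))L^2/6}$.
The saving comes from a dynamic program that sweeps the spectrum from the small eigenvalues to the large ones, and never enumerates all eigen-directions at full precision at the same time.
\end{abstract}

\section{Introduction}

The leading eigenvector of a covariance matrix is the direction along which a data set varies the most.
It is cheap to compute, but it usually mixes all the features and is hard to interpret.
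Restricting it to a few features makes it interpretable, and also makes it hard to compute.
Covariance matrices met in applications tend to have quickly decaying eigenvalues, and such decay is known to help.
In this paper we work out how much it helps.

\subsection{Sparse PCA}

Let $A$ be an $n\times n$ positive semidefinite matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and unit eigenvectors $v_1,v_2,\dots$.
Sparse PCA asks for
\[
\OPT=\max_{\|x\|_2=1,\ \|x\|_0\le k}x^TAx .
\]
A feasible $x$ is a \emph{$(1-\eps)$-approximation} if $x^TAx\ge(1-\eps)\OPT$.

\citet{PDK} showed that solving the problem on the top $d$ eigenvectors, which takes time $n^{d+O(1)}$, has relative error at most $\lambda_{d+1}/\OPT$.
They combined this with the bound
\begin{equation}\label{eq:delta}
\OPT\ge\max\Big\{\frac kn\lambda_1,\ \max_iA_{ii}\Big\}.
\end{equation}
So whenever $\OPT\ge\delta\lambda_1$ for a constant $\delta$, for instance when $k\ge\delta n$ or when one feature has large variance, a decaying spectrum yields an approximation scheme.
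Their work raises a basic question: \emph{for a given spectrum, how much time does a $(1-\eps)$-approximation require?}

\subsection{Overview of main results}

A \emph{profile} is a sequence $1=\mu_1\ge\mu_2\ge\cdots$ that tends to $0$.
Let $\mathcal C(\mu,\delta)$ be the class of instances $(A,k)$, of any size, with $\lambda_i\le\mu_i\lambda_1$ for all $i$ and $\OPT\ge\delta\lambda_1$.

There is a natural guess for the answer.
It is enough to try every point of a $\sqrt\eps$-net of the ellipsoid with semi-axes $\sqrt{\mu_i}$ (Section~\ref{sec:grid}).
Up to lower-order factors, the size of such a net is the volume ratio
\[
E_\mu(\eps)=\prod_{i\ge2}\max\big\{1,\sqrt{\mu_i/\eps}\big\}.
\]
We show that this guess is wrong. The right quantity is
\begin{equation}\label{eq:T}
T_\mu(\eps)=\max_{t\ge1}\ \prod_{i\ge2}\max\Big\{1,\ \min\Big\{t,\ \frac{\mu_i}{\eps t}\Big\}\Big\}.
\end{equation}
The $i$th factor in \eqref{eq:T} reaches $\sqrt{\mu_i/\eps}$ only at $t=\sqrt{\mu_i/\eps}$.
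All factors share one $t$, so eigenvalues of different magnitudes cannot all contribute fully.

\subsubsection{Matching bounds for every rapidly decaying spectrum}

Call a profile \emph{rapidly decaying} if all $\mu_i$ are positive and $\log(1/\mu_i)/\log^2i\to\infty$.
For every such profile and every $\gamma>0$, we approximate $\mathcal C(\mu,\delta)$ in time $\poly(n)\cdot T_\mu(\eps^{1+\gamma})$.
This result is unconditional.
We then show that time $\poly(n)\cdot T_\mu(\eps^{1-\gamma})$ is impossible, assuming that CNF formulas with $N$ variables and clauses of unbounded width need time $2^{(1-o(1))N}$.
The lower bound holds for each profile separately.

\subsubsection{Exponential and power-law decay}

If $\ln(1/\mu_i)$ grows like $i^\beta$, the optimal dependence on $\eps$ is $E_\mu(\eps)^{\theta_\beta+o(1)}$, where
\[
\theta_\beta=2\,(2^{\beta+1}-1)^{-1/\beta}\in(\tfrac12,1).
\]
The exponent is $2/3$ for geometric decay (Table~\ref{tab}) and tends to $1/2$ as $\beta\to0$.
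For a power law $\mu_i=i^{-\alpha}$, the case emphasized by \citet{PDK}, our construction shows that the dependence $\exp(\eps^{-1/\alpha+o(1)})$ cannot be improved unless satisfiability has a strongly subexponential algorithm.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
\hline
Method & Running time\\
\hline
Exact low-rank search \citep{PDK} & $n^{L+O(1)}$\\
Net of the sphere \citep{APKD} & $\poly(n)\cdot e^{(1+o(1))L^2}$\\
Net of the ellipsoid (Section~\ref{sec:grid}) & $\poly(n)\cdot e^{(1/4+o(1))L^2}$\\
This paper: algorithm and conditional lower bound & $\poly(n)\cdot e^{(1/6+o(1))L^2}$\\
\hline
\end{tabular}
\caption{Geometric decay $\mu_i=e^{1-i}$, with $\delta$ constant and $L=\ln(1/\eps)$.}
\label{tab}
\end{table}

\subsubsection{Algorithmic details}

We split a vector of the leading subspace into a \emph{head}, along the large eigenvalues, and a \emph{tail}, along the small ones.
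Our main technical fact is an exchange lemma.
Once the tail is known roughly, the possible heads fall into few classes, and one short list of tails serves all heads in a class.
Moving the split up the spectrum turns this into a dynamic program.
The product in \eqref{eq:T} is the size of its table at scale $t$.

\subsection{Related Work}

Exact algorithms for matrices of constant rank go back to \citet{KL} for $\pm1$ vectors and to \citet{APK} for sparse vectors; \citet{DP} treats several components.
\citet{PDK} extended this approach to matrices of full rank with decaying spectrum.
\citet{APKD} replaced the exact search by a net of $(4/\eps)^d$ points on the sphere, which removes $d$ from the exponent of $n$.
\citet{DZ} handle several components with overlapping supports, by running a dynamic program over the \emph{rows} at each point of a net.
Our dynamic program runs over the \emph{eigen-directions} and replaces the net.
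Covering numbers of ellipsoids are classical; see \citet{DPP}.
We know of no earlier approximation scheme for decaying spectra that runs below the covering number, and of no lower bound that is tight for a prescribed spectrum.

Without assumptions on the spectrum, sparse PCA has no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$ \citep{CPR}.
The closest lower bounds to ours concern zonotopes and ReLU networks in dimension $d$; see \citet{FGHS} and the references there.
Those reductions also encode a discrete problem in a sum of piecewise linear functions.
They show hardness in the parameter $d$ and do not track the eigenvalues.

The Exponential Time Hypothesis has recently been reported false: satisfiability with clauses of any fixed width can be decided in time $2^{o(N)}$ \citep{OAI}.
We therefore use neither that hypothesis nor its strong form for bounded width.
Our main reduction accepts wide clauses.
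For power laws we use the hypothesis of \citet{SH}, recently advocated by \citet{MIT}.

Several of our tools are borrowed.
Searching over a low-dimensional auxiliary vector is the idea of \citet{KL} and \citet{APK}.
Cutting space by a random sample of hyperplanes is due to \citet{Cl} and \citet{HW}.
We use simplices of nearly maximal volume as in \citet{AK}, and keep one solution per rounded state as in \citet{IK}.
Storing Boolean variables in residues modulo primes goes back to \citet{SM}, and was used for low-dimensional geometric lower bounds by \citet{Ch}.

\section{Sparse PCA through a Sweep of the Spectrum}

\subsection{Proposed Algorithm}

We begin with an outline; the definitions are in Section~\ref{sec:sweep}.
The input is $A$, $k$, an accuracy $\eps$, and a number $\delta\le\OPT/\lambda_1$, such as the one given by \eqref{eq:delta}.
We scale $A$ so that $\lambda_1=1$.

\medskip\noindent\textbf{Step 1:} \emph{Truncate the spectrum.}\\
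Let $d$ be the number of eigenvalues larger than $\eps\delta/2$, and let $A_d=\sum_{i\le d}\lambda_iv_iv_i^T$.
Each $w\in\mathbb R^d$ defines a candidate $x(w)$: keep the $k$ entries of $\sum_iw_iv_i$ of largest magnitude, and normalize.

\medskip\noindent\textbf{Step 2:} \emph{Build $w$ from its last coordinate to its first.}\\
At each stage we hold lists of partial vectors.
We extend them by the coordinates that become due at that stage, and discard those that the exchange lemma shows to be unnecessary.

\medskip\noindent\textbf{Output:}\\
Among the complete vectors $w$ that survive, we return the $x(w)$ with the largest value on $A$.

\subsection{Guarantees}

Write $T_A$ for the function \eqref{eq:T} of the profile $\mu_i=\lambda_i/\lambda_1$.
Polynomial factors have absolute degree and include the bit length of the input.

\begin{theo}\label{thm:alg}
Let $0<\eps\le1/2$ and $0<\delta\le\OPT/\lambda_1$, and let $d$ be the number of eigenvalues of $A$ larger than $\eps\delta\lambda_1/2$.
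With probability at least $0.99$, our algorithm outputs a $(1-\eps)$-approximation.
Its running time is
\[
\poly\Big(n,\frac1{\eps\delta}\Big)\cdot T_A(\eps'),
\qquad\text{where}\quad
\eps'=\frac{c\,\eps\,\delta^2}{d^6\log^3(d/(\eps\delta))}
\]
and $c>0$ is an absolute constant.
\end{theo}

The proof is in Appendices~\ref{app:exchange} and~\ref{app:alg}.
The next theorem, proved in Section~\ref{sec:hard}, says that matrices with a given profile can encode any formula on about $\log_2T_\mu$ variables.

\begin{theo}\label{thm:red}
There is an absolute constant $C$ such that the following holds for all large $N$.
Suppose we are given a CNF formula with $N$ variables and clauses of width at most $q\le N$, a rational $\eps_0\in(0,1)$, and the terms above $\eps_0$ of a rational profile $\mu$, where
\begin{equation}\label{eq:capacity}
\log_2T_\mu(\eps_0)\ge\Big(1+\frac1{\log_2N}\Big)N .
\end{equation}
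Then in time $\poly(N^q/\eps_0)$ we can construct a rational instance in $\mathcal C(\mu,1/2)$, with $k=n/2$, such that $\OPT=1$ if the formula is satisfiable, and $\OPT\le1-\eps_0N^{-Cq}$ otherwise.
\end{theo}

Both theorems are unconditional. To turn the second into a lower bound we need an assumption.

\begin{hyp}\label{hyp}
For every $\gamma>0$ there is a $c$ such that no randomized algorithm decides satisfiability of CNF formulas with $N$ variables and clause width $c\log N$ in time $O(2^{(1-\gamma)N})$.
\end{hyp}

This follows from the same statement for formulas with $N^c$ clauses of arbitrary width (Appendix~\ref{app:law}).
As far as we know, the new algorithms for fixed width do not contradict it.
In lower bounds we take the profile to be efficiently computable.
We may also take it to be rational, since rounding each $\mu_i$ down by a factor of at most two changes $T_\mu$ by no more than doubling $\eps$ does.

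Our main result follows.

\begin{theo}\label{thm:law}
Let $\mu$ be a rapidly decaying profile, $0<\delta\le1/2$ and $0<\gamma<1$.
Consider the task of computing a $(1-\eps)$-approximation for instances in $\mathcal C(\mu,\delta)$.
\begin{enumerate}
\item[(a)] It can be done in randomized time $\poly(n)\cdot T_\mu(\eps^{1+\gamma})$.
\item[(b)] Under Hypothesis~\ref{hyp}, it cannot be done in randomized time $n^{O(1)}\cdot T_\mu(\eps^{1-\gamma})$, whatever the constant in the exponent of $n$.
\end{enumerate}
\end{theo}

We now specialize to the two standard models of decay.

\begin{cor}\label{cor:exp}
Suppose that $\ln(1/\mu_i)=(1+o(1))\,b\,i^\beta$ for constants $b,\beta>0$, and let $L=\ln(1/\eps)$.
Then $\mathcal C(\mu,\delta)$ can be approximated in time
\[
\poly(n)\cdot\exp\Big((1+o(1))\,\frac{\beta}{\beta+1}\cdot\frac{L^{1+1/\beta}}{\big(b\,(2^{\beta+1}-1)\big)^{1/\beta}}\Big)
=\poly(n)\cdot E_\mu(\eps)^{\theta_\beta+o(1)} .
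\]
For $\delta\le1/2$, any constant smaller than $\theta_\beta$ would give a $2^{(1-\Omega(1))N}$-time algorithm for satisfiability even with clauses of width $N^{a}$, for every $a<\beta/(\beta+1)$.
\end{cor}

So for these spectra, optimality rests on an assumption much weaker than Hypothesis~\ref{hyp}.
The second corollary comes from the construction behind Theorem~\ref{thm:red}.

\begin{cor}\label{cor:power}
Let $\mu_i=i^{-\alpha}$ with $\alpha>0$, and let $\delta\le1/2$. Then $\log T_\mu(\eps)=\Theta(\eps^{-1/\alpha})$, and part (a) of Theorem~\ref{thm:law} holds.
Part (b) holds under the randomized form of the hypothesis of \citet{SH}: for no $\gamma>0$ can satisfiability of CNF formulas of length $m$ be decided in time $O(2^{m^{1-\gamma}})$.
\end{cor}

Theorem~\ref{thm:law} and the corollaries are proved in Appendix~\ref{app:law}.

\section{The Sweep Algorithm}\label{sec:sweep}

We first describe a plain grid search, then the saving available with two eigenvalue scales, and then the general algorithm.
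Throughout, $\lambda_1=1$, and $\OPT_d$ denotes the optimum for $A_d$.
Let $\eta\le1/4$ be the largest power of two such that
\begin{equation}\label{eq:eta}
\eta\Lambda\le\frac{\eps\delta^2}{5000\,d^4},\qquad\text{where }\Lambda=\log_2(1/\eta).
\end{equation}
Then $\Lambda=O(\log(d/(\eps\delta)))$ and $\eta\ge\eps\delta^2/(10^4d^4\Lambda)$.

\subsection{Grid search}\label{sec:grid}

Let $a_1,\dots,a_{2n}\in\mathbb R^d$ be the rows of $[v_1\ \cdots\ v_d]$ together with their negatives. We call them \emph{features}.
Put $y_j(w)=\langle a_j,w\rangle$ and $g_j=\|a_j\|_1$. Then
\begin{equation}\label{eq:g}
g_j\le d,\qquad G:=\sum_jg_j^2\le d\sum_j\|a_j\|_2^2\le2d^2 .
\end{equation}
With $\phi(z)=\max\{z,0\}^2$, define
\[
f(w)=\max_{|S|=k}\sum_{j\in S}\phi(y_j(w)),\qquad
\Psi(w)=\sum_i\frac{w_i^2}{\lambda_i},\qquad
\Phi(w)=2\sqrt{f(w)}-\Psi(w).
\]
Thus $f(w)$ is the sum of the $k$ largest squared entries of $\sum_iw_iv_i$.

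We give coordinate $i$ the \emph{level} $s_i=\lfloor\log_2\sqrt{\lambda_i/\eta}\rfloor$, so that $1\le s_d\le\dots\le s_1\le\Lambda/2$.
Its grid is
\[
\mathcal G_i=(-\lambda_i+\eta2^{s_i}\mathbb Z)\cap[-\lambda_i,\lambda_i].
\]
The spacing is at most $\sqrt{\eta\lambda_i}$, and $|\mathcal G_i|\le9\cdot2^{s_i}$.

\begin{lem}\label{lem:grid}
Every $w$ satisfies $x(w)^TA_dx(w)\ge\Phi(w)$.
Some $w\in\prod_i\mathcal G_i$ satisfies $\Phi(w)\ge\OPT_d-d\eta$.
\end{lem}

\begin{proof}
Completing the square gives, for all $x$ and $w$,
\[
2\Big\langle x,\sum_iw_iv_i\Big\rangle-\Psi(w)=x^TA_dx-\sum_i\frac{(w_i-\lambda_i\langle v_i,x\rangle)^2}{\lambda_i}.
\]
Over feasible $x$, the left side has maximum $\Phi(w)$, attained at $x(w)$. This proves the first claim.
For the second, take $x$ optimal for $A_d$ and round each $\lambda_i\langle v_i,x\rangle$ down to $\mathcal G_i$.
\end{proof}

Trying the whole grid costs $\prod_iO(\sqrt{\lambda_i/\eta})$ evaluations. This is the ellipsoid net of Table~\ref{tab}.

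\subsection{Two eigenvalue scales}

This subsection is informal.
Write $w=(p,u)$, with head $p$ and tail $u$, and confine $u$ to a cube of side $\eta t$.
Moving $u$ inside the cube changes the term of feature $j$ by $O(\eta tg_j^2)$.
By \eqref{eq:g}, these changes add up to $O(d^2\eta t)$.
We can afford an error of order $d^2\eta$, so when we compare two tails we may mistreat a $1/t$ fraction of the features, weighted by $g_j^2$.

A random sample of about $t$ features cuts the space of heads into about $t^{\dim p}$ cells.
Inside one cell, all but a $1/t$ fraction of the features behave alike, so all heads in the cell rank the tails in the same way.
We therefore need about $t$ states for each head coordinate and $\lambda_i/(\eta t)$ states for each tail coordinate.
These are the two terms in \eqref{eq:T}.

For example, take $r+1$ eigenvalues equal to $1$ and $r$ eigenvalues equal to $\sqrt\eps$.
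Then $E_\mu=\eps^{-3r/4}$ but $T_\mu=\eps^{-r/2}$: the second group of eigenvalues comes for free.

The sparsity constraint complicates the picture, because a new tail may push a different number of features into the support.
We deal with this by treating the selection threshold as one more head coordinate, and by storing a separate tail for each possible number of features.

\subsection{The general case}

The algorithm has stages $s=0,1,\dots,s_1$.
At stage $s$ put $t=2^s$, $h=\eta t\le1$ and $\rho_j=hg_j$.
The head consists of the coordinates with $s_i>s$, and the tail of those with $s_i\le s$.
All vectors lie in the box $|w_i|\le\lambda_i$, on which $|y_j(w)|\le g_j$.

\subsubsection{Cubes and cells}

Starting from $-\lambda_i$, divide the range of each tail coordinate into half-open intervals of length $h$.
A product of such intervals, intersected with the box, is a \emph{cube}.
Let $u_C$ be the lowest corner of the cube $C$.

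A \emph{query} is a pair $\pi=(p,\tau)$ consisting of a head $p$ and a threshold $\tau\in[0,d]$.
For a fixed cube $C$, the \emph{margin} of feature $j$ is the affine function
\[
e_j(\pi)=y_j(p,u_C)-\tau .
\]
At each stage $s\ge1$ we draw $R=\lceil C_0\,d\Lambda t\rceil$ independent pairs $(j,r)$, where $C_0$ is a large constant.
The index $j$ has probability $g_j^2/G$, and $r$ is uniform on $\{-2\rho_j+4\rho_jl/t:l=1,\dots,t\}$.
Two queries lie in the same \emph{cell} of $C$ if they give the same answers to all the tests
\begin{equation}\label{eq:tests}
e_j(\pi)\ge r\quad\text{for sampled }(j,r),\qquad\qquad
p_i\ge l/t\quad\text{for head coordinates $i$ and integers }|l|\le t .
\end{equation}
Cells are bounded and convex. In each cell $\sigma$ we fix a representative $\pi^\circ=(p^\circ,\tau^\circ)$.

\subsubsection{Scores and the exchange lemma}

For a cube $C$ and one of its cells $\sigma$, define
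\[
U=\{j:\ |e_j(\pi)|\le2\rho_j\text{ for all }\pi\in\sigma\},\qquad
P=\{j\notin U:\ e_j(\pi^\circ)>0\}.
\]
The features in $U$ stay near the threshold throughout the cell. We treat those in $P$ as always selected.
For $u\in C$ and $0\le\kappa\le|U|$, the \emph{score} of $u$ is
\[
Z(u,\kappa)=\sum_{j\in P}\phi(y_j(p^\circ,u))+\max_{I\subseteq U,\ |I|=\kappa}\ \sum_{j\in I}\phi(y_j(p^\circ,u)).
\]

\begin{lem}[Exchange]\label{lem:exchange}
With probability at least $0.99$, the following holds at all stages $s\ge1$, for all cubes $C$, heads $p$ and tails $u\in C$.
Let $S$ index $k$ largest values of $y_j(p,u)$, let $\tau$ be the $k$th largest value, let $\sigma$ be the cell of $(p,\tau)$, and let $\kappa=|S\cap U|$.
Then every $u'\in C$ with $Z(u',\kappa)\ge Z(u,\kappa)$ satisfies
\[
f(p,u')\ge f(p,u)-600\,d^4\eta .
\]
\end{lem}

Here $\tau\in[0,d]$, because the features come in opposite pairs and $k\le n$.

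\subsubsection{Building the lists}

For each cube $C$ and cell $\sigma$ we keep a list $\mathcal L_s(C,\sigma)$ of grid tails in $C$, as shown in Algorithm~\ref{alg}.
For a tail $u$, $\Psi(u)$ denotes the sum of $u_i^2/\lambda_i$ over the tail coordinates.
At stage $0$ the tail is empty. There we use one cube and one cell, whose list contains the empty vector.

\begin{algorithm}[h]
\caption{Sweep of the spectrum}\label{alg}
\begin{algorithmic}[1]
\FOR{$s=1,\dots,s_1$}
\STATE Draw the sample for stage $s$, and let $J=\{i:s_i=s\}$.
\FOR{each cube $C'$ of stage $s-1$ and each $b\in\prod_{i\in J}\mathcal G_i$}
\STATE Let $C$ be the cube of stage $s$ that contains $\{b\}\times C'$.
\FOR{each cell $\sigma$ of $C$ and cell $\sigma'$ of $C'$ with $(p,\tau)\in\sigma$ and $((p,b),\tau')\in\sigma'$ for some $p,\tau,\tau'$}
\STATE Offer the tails $(b,u)$, for all $u\in\mathcal L_{s-1}(C',\sigma')$, to $(C,\sigma)$.
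\ENDFOR
\ENDFOR
\STATE For each $(C,\sigma)$, each $\kappa$ and each integer $\nu$: among the offered tails $u$ with $\lfloor\Psi(u)/\eta\rfloor=\nu$, if there are any, put one that maximizes $Z(u,\kappa)$ in $\mathcal L_s(C,\sigma)$.
\ENDFOR
\STATE \textbf{Output:} the best $x(w)$ over all $w$ in the lists of stage $s_1$.
\end{algorithmic}
\end{algorithm}

\section{Hard Instances with a Prescribed Spectrum}\label{sec:hard}

\subsection{From linear constraints to sparse PCA}

Our instances are built from constraints of the form $\ell_a(\xi)\in X_a$ on a vector $\xi=(\xi_2,\dots,\xi_{r+1})\in\mathbb R^r$.
Here $\ell_a$ is a linear form with integer coefficients, $M_a$ is a positive integer, and $X_a$ is a nonempty subset of $\{0,\dots,M_a\}$.
Each constraint has a positive integer weight $\omega_a$, and the coordinates $\xi_i$ are among the forms.
Put
\[
M=\max_aM_a,\qquad K=\sum_a\omega_aM_a,\qquad
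\Pi(\xi)=\sum_a\omega_a\,\dist(\ell_a(\xi),X_a)^2 .
\]

\begin{lem}\label{lem:gadget}
For any integer $H\ge4M$ we can construct, in time polynomial in $K$ and the input length, a rational positive semidefinite matrix $A$ of order $n=2K$ and rank at most $r+1$ with the following properties for $k=K$.
\begin{enumerate}
\item[(i)] If $\Pi(\xi)=0$ for some $\xi$, then $\OPT=1$.
If $\Pi(\xi)\ge\Pi_0$ for all $\xi$, where $0<\Pi_0\le KH$, then $\OPT\le1-\Pi_0/(8KH)$.
\item[(ii)] We have $\lambda_1\ge1$, and for $2\le i\le r+1$,
\[
\lambda_i\le\max_{\xi\ne0,\ \xi_2=\dots=\xi_{i-1}=0}\ \frac{\sum_a\omega_aM_a\,\ell_a(\xi)^2}{H\sum_a\omega_a\,\ell_a(\xi)^2}.
\]
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:gadget}.
Part (ii) lets us shape the spectrum. A coordinate that takes few values can be given a large weight at little cost in $K$, and this makes its eigenvalue small.

\subsection{Proof of Theorem~\ref{thm:red}}

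As a function of $\log t$, the logarithm of each nonconstant factor in \eqref{eq:T} is a tent with its peak at $t=\sqrt{\mu_i/\eps_0}$.
A sum of tents is maximized at one of the peaks.
So we can find a maximizer $t$, and it satisfies $t^2\le1/\eps_0$.
Let
\[
B_i=\min\{t,\ \mu_i/(\eps_0t)\},\qquad i\ge2 .
\]
These numbers are nonincreasing, and the product of those above $1$ is $T_\mu(\eps_0)$.
We may assume that the clauses are distinct and nonempty, so there are at most $(2N+1)^q$ of them.

\medskip\noindent\textbf{Variables.}
Let $s=\lceil2\log_2N\rceil$, and split the variables into $\lceil N/s\rceil$ blocks of size at most $s$.
Give each block its own prime $p\in(2^s,2^{s+1}]$. There are enough such primes for large $N$, and each is at most $4N^2$.
Assign the primes to the coordinates $i=2,3,\dots$ in order, giving a coordinate with $B_i>1$ up to $\lceil\log_2B_i/(s+1)\rceil$ of them.
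By \eqref{eq:capacity} there is room for at least $N/s$ primes, and hence for all of them.

Let $2,\dots,r+1$ be the coordinates used, so that $r\le N$.
Let $i(p)$ be the coordinate of the prime $p$, and let $m_i\le4N^2B_i$ be the product of the primes of coordinate $i$.
An integer vector $\xi$ encodes an assignment: the block of $p$ is read from the lowest bits of $\xi_{i(p)}\bmod p$.
By the Chinese remainder theorem, every assignment is encoded by some $\xi$ with $0\le\xi_i<m_i$.

\medskip\noindent\textbf{Constraints.}
For each coordinate we impose $\xi_i\in\{0,\dots,m_i-1\}$, with $M_a=m_i$ and weight $\omega_i=\lceil t/B_i\rceil$.
These weights are nondecreasing in $i$, and $\omega_im_i\le8N^2t$.

For a clause, let $\mathcal P$ be the set of primes of the blocks that it touches, let $\varpi$ be their product, and put
\[
\ell_a(\xi)=\sum_{p\in\mathcal P}\frac{\varpi}{p}\,\xi_{i(p)} .
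\]
Both $\varpi$ and the sum of the coefficients are at most $W=(4N^2)^q$.
Modulo $p\in\mathcal P$, the form is a nonzero multiple of $\xi_{i(p)}$.
So the integer $\ell_a(\xi)$ determines all variables of the clause.
Let $M_a=\lceil4N^2tW\rceil$ and $\omega_a=1$, and let $X_a$ consist of the integers in $[0,M_a]$ that make the clause true.
This set is nonempty because $M_a\ge\varpi$.
We can choose $D=N^{O(q)}$ such that $W^2\le D$ and $M\le K\le Dt$.

If the formula is satisfiable, then $\Pi$ vanishes at the encoding of a satisfying assignment.
Conversely, suppose that $\Pi(\xi)<1/(4W^2)$, and round each $\xi_i$ to its nearest allowed value $\hat\xi_i$.
Then $\|\xi-\hat\xi\|_2<1/(2W)$, so for every clause $\dist(\ell_a(\hat\xi),X_a)<\frac12+\frac12$.
This distance is an integer, so $\hat\xi$ encodes a satisfying assignment.
Hence $\Pi\ge1/(4D)$ everywhere if the formula is unsatisfiable.

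\medskip\noindent\textbf{Spectrum and gap.}
Apply Lemma~\ref{lem:gadget} with $H=\lceil4D^2/(\eps_0t)\rceil$.
Since $t^2\le1/\eps_0$, we have $H\ge4D^2t\ge4M$.
In part (ii), the numerator is at most $KW^2\|\xi\|_2^2$ and the denominator is at least $H\omega_i\|\xi\|_2^2$. Therefore
\[
\lambda_i\le\frac{KW^2}{H\omega_i}\le\frac{D^2B_i}{H}\le\eps_0tB_i\le\mu_i\le\mu_i\lambda_1 .
\]
As $k=n/2$, the bound \eqref{eq:delta} shows that the instance is in $\mathcal C(\mu,1/2)$.
Finally $KH\le8D^3/\eps_0$, so in the unsatisfiable case part (i) gives $\OPT\le1-\eps_0/(256D^4)$. \qed

\section{Conclusions}

When the sparse component explains a constant fraction of the top eigenvalue, the cost of sparse PCA under a rapidly decaying spectrum is given by \eqref{eq:T}, and is in general far below the cost of covering the leading subspace.
The upper bound is unconditional, while the lower bound depends on the hardness of satisfiability with wide clauses.
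Both are asymptotic: the polynomial overhead of the sweep is large, and we make no claim about its speed in practice.
The right formula when $\OPT/\lambda_1$ is as small as a power of $\eps$ remains open.

\section*{Appendix}
\appendix

\section{The exchange lemma}\label{app:exchange}

Fix a stage and a cube. Let $\bar e_j$ be the margin $e_j$ clipped to $[-2\rho_j,2\rho_j]$, and put
\[
\Delta(\pi,\pi')=\sum_jg_j\,|\bar e_j(\pi)-\bar e_j(\pi')| .
\]

\begin{lem}\label{lem:cut}
With probability at least $0.99$, at all stages $s\ge1$ and for all cubes, any two queries in the same cell satisfy $\Delta(\pi,\pi')\le16d^2\eta$.
\end{lem}

\begin{proof}
We use the $\epsilon$-net theorem \citep{HW,BEHW}.
For a family of sets of VC dimension $D$ and any distribution, $O(t(D\log(2t)+\log(1/\eta)))$ independent samples hit every set of probability at least $1/t$, except with probability $\eta$.

View a pair $(j,r)$ as the point $(a_j,r)\in\mathbb R^{d+1}$.
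For any cube and any query, the pairs with $e_j(\pi)\ge r$ are cut out by a halfspace.
So the pairs that separate $\pi$ from $\pi'$ form a symmetric difference of two halfspaces, and such sets have VC dimension $O(d)$.
For large $C_0$ the theorem applies to our sample.
The probability that it fails at some stage is at most $\eta\Lambda\le0.01$.

Given $j$, the value $r$ separates the two queries whenever it lies above the smaller clipped margin and not above the larger one.
This has probability at least $|\bar e_j(\pi)-\bar e_j(\pi')|/(4\rho_j)-1/t$.
Averaging over $j$, the separating set has probability at least $\Delta(\pi,\pi')/(4hG)-1/t$.
If the queries share a cell, the sample misses this set, so its probability is below $1/t$.
Hence $\Delta(\pi,\pi')\le8hG/t\le16d^2\eta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:exchange}]
Assume the conclusion of Lemma~\ref{lem:cut}. Let $\pi=(p,\tau)$, and abbreviate
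\[
y_j=y_j(p,u),\quad y_j'=y_j(p,u'),\quad z_j=y_j(p^\circ,u),\quad z_j'=y_j(p^\circ,u').
\]
By linearity, $b_j:=y_j-z_j=y_j'-z_j'$.
The second group of tests in \eqref{eq:tests} and the size of the cube give
\begin{equation}\label{eq:basic}
|b_j|\le g_j/t,\qquad|y_j'-y_j|\le\rho_j,\qquad|(y_j-\tau)-e_j(\pi)|\le\rho_j .
\end{equation}
Since $\phi'$ is $2$-Lipschitz, all real $z,\alpha,\beta$ satisfy
\begin{equation}\label{eq:mixed}
|\phi(z+\alpha+\beta)-\phi(z+\alpha)-\phi(z+\beta)+\phi(z)|\le2|\alpha||\beta| .
\end{equation}

\medskip\noindent\textbf{Misclassified features.}
Let $B$ be the symmetric difference of $S\setminus U$ and $P$. We claim that
\begin{equation}\label{eq:B}
\sum_{j\in B}g_j\rho_j\le144\,d^4\eta .
\end{equation}
Let $m\le d+1$ be the dimension of $\sigma$.
Choose $\pi_1,\dots,\pi_m\in\sigma$ so that the simplex with vertices $\pi,\pi_1,\dots,\pi_m$ has at least half the supremum of the possible $m$-dimensional volumes.
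By Cramer's rule, every $\pi'\in\sigma$ can be written as $\pi+\sum_lc_l(\pi_l-\pi)$ with all $|c_l|\le2$.
Now take $j\in B$, and note that $j\notin U$.

Suppose first that $|e_j(\pi)|>\rho_j$.
By \eqref{eq:basic}, $y_j-\tau$ is nonzero and has the sign of $e_j(\pi)$.
So $j\in S$ if and only if $e_j(\pi)>0$.
As $j\in B$, exactly one of $e_j(\pi)$ and $e_j(\pi^\circ)$ is positive.
Hence $|\bar e_j(\pi)-\bar e_j(\pi^\circ)|\ge\rho_j$.

Suppose next that $|e_j(\pi)|\le\rho_j$.
As $j\notin U$, some $\pi'\in\sigma$ has $|e_j(\pi')-e_j(\pi)|>\rho_j$.
Since $e_j$ is affine, some $l$ has $|e_j(\pi_l)-e_j(\pi)|\ge\rho_j/(2m)$.
The same holds for $\bar e_j$, because $e_j(\pi)$ is at distance at least $\rho_j$ from both clipping points.

Summing over the two cases proves \eqref{eq:B}:
\[
\sum_{j\in B}g_j\rho_j\le\Delta(\pi,\pi^\circ)+2m\sum_{l=1}^m\Delta(\pi,\pi_l)\le\big(1+2(d+1)^2\big)\,16d^2\eta\le144\,d^4\eta .
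\]

\medskip\noindent\textbf{Features outside $U$.}
We have $|\phi(y_j')-\phi(y_j)|\le2g_j\rho_j$.
By \eqref{eq:basic} and \eqref{eq:mixed}, the increments $\phi(y_j')-\phi(y_j)$ and $\phi(z_j')-\phi(z_j)$ differ by at most $2\rho_jg_j/t=2\eta g_j^2$.
With \eqref{eq:B} and \eqref{eq:g}, this gives
\begin{equation}\label{eq:out}
\sum_{j\in S\setminus U}\big(\phi(y_j')-\phi(y_j)\big)\ge\sum_{j\in P}\big(\phi(z_j')-\phi(z_j)\big)-288d^4\eta-4d^2\eta .
\end{equation}

\medskip\noindent\textbf{Features in $U$.}
We show that replacing $p^\circ$ by $p$ changes the terms of all these features by nearly the same amount $\vartheta=\phi(\tau)-\phi(\tau^\circ)$.
For $j\in U$ we have $|z_j-\tau^\circ|\le3\rho_j$. So \eqref{eq:mixed} gives
\[
\big|\phi(y_j)-\phi(z_j)-\phi(\tau^\circ+b_j)+\phi(\tau^\circ)\big|\le6\eta g_j^2 .
\]
No clipping occurs for $j\in U$, so $\tau^\circ+b_j-\tau=\bar e_j(\pi)-\bar e_j(\pi^\circ)$.
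Both $\tau$ and $\tau^\circ$ are at most $g_j+2\rho_j\le3g_j$, and so $\tau^\circ+b_j\le4g_j$. Therefore
\[
|\phi(\tau^\circ+b_j)-\phi(\tau)|\le8g_j\,|\bar e_j(\pi)-\bar e_j(\pi^\circ)| .
\]
Adding the last two bounds over $U$, we obtain
\begin{equation}\label{eq:in}
\sum_{j\in U}|\phi(y_j)-\phi(z_j)-\vartheta|\le12d^2\eta+8\Delta(\pi,\pi^\circ)\le140\,d^2\eta .
\end{equation}
The same bound holds with $y_j',z_j'$ in place of $y_j,z_j$.

\medskip\noindent\textbf{The new support.}
Let $I\subseteq U$ attain the maximum in $Z(u',\kappa)$, and put $S'=(S\setminus U)\cup I$. Then $|S'|=k$.
Since $|I|=|S\cap U|$, the terms $\vartheta$ cancel when we apply \eqref{eq:in} to both sets:
\[
\sum_{j\in I}\phi(y_j')-\sum_{j\in S\cap U}\phi(y_j)\ge\sum_{j\in I}\phi(z_j')-\sum_{j\in S\cap U}\phi(z_j)-280d^2\eta .
\]
We add \eqref{eq:out}, and use that $S\cap U$ is a candidate in the maximum that defines $Z(u,\kappa)$:
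\[
f(p,u')-f(p,u)\ge\sum_{j\in S'}\phi(y_j')-\sum_{j\in S}\phi(y_j)\ge Z(u',\kappa)-Z(u,\kappa)-572\,d^4\eta .\qedhere
\]
\end{proof}

\section{Approximation guarantee and running time}\label{app:alg}

In this section we prove Theorem~\ref{thm:alg}.

\medskip\noindent\textbf{Accuracy.}
Assume the conclusion of Lemma~\ref{lem:exchange}.
Since $0\preceq A-A_d\preceq(\eps\delta/2)I$, we have $\OPT_d\ge\OPT-\eps\delta/2$.
We show by induction that for each stage $s$ there are a grid point $w^s=(p,u)$, a cube $C$, a cell $\sigma$ and a threshold $\tau$ such that
\begin{equation}\label{eq:inv}
u\in\mathcal L_s(C,\sigma),\qquad(p,\tau)\in\sigma,\qquad
\Phi(w^s)\ge\OPT_d-d\eta-s\cdot\frac{4801\,d^4\eta}{\delta}.
\end{equation}
By \eqref{eq:eta} and $s\le\Lambda/2$, the loss in \eqref{eq:inv} is at most $0.49\,\eps\delta$.
In particular \eqref{eq:inv} implies $\Phi(w^s)\ge\delta/2$, and hence $\sqrt{f(w^s)}\ge\delta/4$.

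The case $s=0$ is Lemma~\ref{lem:grid}.
For the inductive step, write $w^{s-1}=(p,b,\tilde u)$, where $b$ holds the coordinates of level $s$.
Let $C',\sigma',\tau'$ be given by \eqref{eq:inv} at stage $s-1$.
Let $C$ be the cube of stage $s$ that contains $u=(b,\tilde u)$.
It contains $\{b\}\times C'$, because the intervals of successive stages are nested.
Define $\tau,\sigma,\kappa$ from $(p,u)$ as in Lemma~\ref{lem:exchange}.

The triple $p,\tau,\tau'$ shows that Algorithm~\ref{alg} visits the pair $(\sigma,\sigma')$, so $u$ is offered to $(C,\sigma)$.
Thus $\mathcal L_s(C,\sigma)$ contains a grid tail $u'$ with $Z(u',\kappa)\ge Z(u,\kappa)$ and $\Psi(u')\le\Psi(u)+\eta$.
Put $w^s=(p,u')$.
By Lemma~\ref{lem:exchange}, $f$ drops by at most $600d^4\eta$.
So $\sqrt f$ drops by at most $600d^4\eta/(\delta/4)$, and $\Phi$ drops by at most $4800d^4\eta/\delta+\eta$.
This proves \eqref{eq:inv}.

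At stage $s_1$ the head is empty, so $w=w^{s_1}$ is itself in a list. By Lemma~\ref{lem:grid},
\[
x(w)^TAx(w)\ge x(w)^TA_dx(w)\ge\Phi(w)\ge\OPT-0.99\,\eps\delta\ge(1-\eps)\OPT .
\]

\medskip\noindent\textbf{Running time.}
Fix a stage $s$, and let $t=2^s$.
The cubes $C'$ have side $\eta t/2$, so their number is at most $\prod_{s_i<s}\max\{1,8\lambda_i/(\eta t)\}$.
There are at most $(9t)^{|J|}$ vectors $b$.

Given $C'$ and $b$, the pairs $(\sigma,\sigma')$ are the answer patterns of the tests of both stages, viewed as affine tests on $(p,\tau,\tau')$.
There are at most $\Gamma t-1$ tests, for some $\Gamma=O(d\Lambda)$ with $\Gamma\ge9$.
Since $m$ affine tests in $\mathbb R^D$ have at most $(m+1)^D$ patterns, there are at most $(\Gamma t)^{\dim p+2}$ pairs.
Altogether, the number of quadruples $(C',b,\sigma,\sigma')$ is at most
\begin{equation}\label{eq:count}
(\Gamma t)^2\prod_{s_i\ge s}\Gamma t\ \prod_{s_i<s}\max\Big\{1,\frac{\Gamma\lambda_i}{\eta t}\Big\}.
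\end{equation}
Now $s_i\ge s$ holds exactly when $t\le\lambda_i/(\eta t)$.
So with $t'=\Gamma t$ and $\eps'=\eta/\Gamma^2$, the factor of coordinate $i$ in \eqref{eq:count} equals $\max\{1,\min\{t',\lambda_i/(\eps't')\}\}$.
Setting aside the factor of $i=1$, we see that \eqref{eq:count} is at most $(\Gamma t)^3\,T_A(\eps')$.
Moreover $\eps'=\Omega(\eps\delta^2/(d^6\Lambda^3))$.

The work per quadruple is $\poly(n,1/\eta)$.
The patterns are listed by adding one test at a time and checking feasibility with a linear program.
A representative and the set $U$ are found by linear programming when a cell is first met.
Each list has at most $(2n+1)(d/\eta+1)$ entries, because $\Psi\le d$ on the box.
There are at most $\Lambda$ stages and $d\le n$, so the claimed time bound follows.

\medskip\noindent\textbf{Precision.}
The analysis of the sweep uses $\|v_i\|_2\le1$, but not the orthogonality of the $v_i$.
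We may therefore run it on eigenpairs rounded to $O(\log(n/\eta))$ bits, without increasing any $\lambda_i$ or $\|v_i\|_2$.
The unused slack of $0.01\,\eps\delta$ absorbs this perturbation, and all linear programs then have rational data of polynomial size. \qed

\section{Construction of the hard matrices}\label{app:gadget}

In this section we prove Lemma~\ref{lem:gadget}.
We start from an identity. For $X=\{x_1<\dots<x_m\}$ and any real $z$,
\begin{equation}\label{eq:tv}
\sum_{l<m}(x_{l+1}-x_l)\Big|z-\frac{x_l+x_{l+1}}2\Big|=\frac{(z-x_1)^2+(z-x_m)^2}2-\dist(z,X)^2 .
\end{equation}
Indeed, the left side is half the total variation of the sequence $(z-x_l)^2$, which falls to its minimum and then rises.

\medskip\noindent\textbf{The matrix.}
Write $c=(c_1,\xi)\in\mathbb R^{r+1}$.
For each constraint $a$ and each two consecutive elements $x<x'$ of $X_a$, take $\omega_a(x'-x)$ copies of the linear form $\ell_a(\xi)-\frac{x+x'}2c_1$.
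Constraint $a$ produces at most $\omega_aM_a$ forms.
Add zero forms to obtain exactly $K$ forms $u_1,\dots,u_K$. Define
\begin{align*}
Q_1(c)&=\frac12\sum_a\omega_a\Big[\big(\ell_a(\xi)-c_1\min X_a\big)^2+\big(\ell_a(\xi)-c_1\max X_a\big)^2\Big],\\
Q(c)&=KH^2c_1^2+2HQ_1(c)+\sum_ju_j(c)^2 .
\end{align*}
The quadratic form $Q$ is positive definite, because the coordinates are among the $\ell_a$. We identify it with its matrix.
Let $V$ be the matrix whose $2K$ rows are the forms $Hc_1\pm u_j(c)$, and put
\[
A=VQ^{-1}V^T .
\]
The largest eigenvalue of the principal submatrix indexed by $S$ is $\max_{c\neq0}\|V_Sc\|_2^2/Q(c)$.
Hence $\OPT=\max_{c\ne0}F(c)/Q(c)$, where $F(c)$ is the sum of the $K$ largest squared entries of $Vc$.
By homogeneity and continuity, $\OPT$ is the supremum of this ratio over $c=(1,\xi)$.

\medskip\noindent\textbf{The optimum.}
Let $c=(1,\xi)$. By \eqref{eq:tv}, $\sum_j|u_j|=Q_1-\Pi$.
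Taking the larger entry of each pair of rows gives
\[
F\ge\sum_j(H+|u_j|)^2=Q-2H\Pi .
\]
For an upper bound, $F$ is at most $KH^2$ plus the total excess of all $2K$ squared entries over $H^2$:
\[
F\le Q-2H\Pi+\sum_j\max\{0,\ u_j^2-2H|u_j|\}.
\]
Let $D_a=\dist(\ell_a(\xi),X_a)$. A form $u_j$ that comes from constraint $a$ satisfies $|u_j|\le D_a+M_a$.
If it contributes to the last sum, then $|u_j|>2H\ge2M_a$, and so $u_j^2\le4D_a^2$.
The last sum is therefore at most $4M\Pi\le H\Pi$, and
\begin{equation}\label{eq:sandwich}
Q-2H\Pi\le F\le Q-H\Pi .
\end{equation}
This shows that $\OPT=1$ if $\Pi$ has a zero.

Next, $(D_a+M_a)^2\le2D_a^2+2M_a^2$ gives $Q_1\le2\Pi+2KM$ and $\sum_ju_j^2\le2M\Pi+2KM^2$.
Since $H\ge4M$, it follows that $Q\le3KH^2+5H\Pi$.
If $\Pi\ge\Pi_0$ and $\Pi_0\le KH$, then \eqref{eq:sandwich} yields
\[
\frac FQ\le1-\frac{\Pi}{3KH+5\Pi}\le1-\frac{\Pi_0}{8KH}.
\]
This proves (i).

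\medskip\noindent\textbf{The spectrum.}
The nonzero eigenvalues of $A$ are those of $Q^{-1}V^TV$, whose Rayleigh quotient is
\[
\frac{\|Vc\|_2^2}{Q(c)}=\frac{2KH^2c_1^2+2\sum_ju_j(c)^2}{Q(c)} .
\]
At $c=(1,0)$ we have $Q\le KH^2+2HKM+KM^2\le2KH^2$, so $\lambda_1\ge1$.
When $c_1=0$, the numerator is at most $2\sum_a\omega_aM_a\ell_a(\xi)^2$, and the denominator is at least $2H\sum_a\omega_a\ell_a(\xi)^2$.
The Courant--Fischer theorem, applied to the subspace $c_1=\xi_2=\dots=\xi_{i-1}=0$, gives (ii). \qed

\section{Consequences for decaying spectra}\label{app:law}

Write $T=T_\mu$, and let $d(\eps)$ be the number of $i$ with $\mu_i>\eps$.
The function $T$ is nonincreasing in $\eps$ and nondecreasing in each $\mu_i$.
If all $\mu_i$ are positive, then
\begin{equation}\label{eq:props}
T(\eps^\theta)\ge T(\eps)^\theta\ \text{ for }\theta\ge1,\qquad
\lim_{\eps\to0}\frac{\log T(\eps)}{\log(1/\eps)}=\infty,\qquad
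\log T(\eps)\le d(\eps)\log(1/\eps).
\end{equation}
For the first property, replace $t$ by $t^\theta$ and use $\mu_i\ge\mu_i^\theta$.
For the second, $t=\sqrt{\mu_j/\eps}$ gives $T(\eps)\ge(\mu_j/\eps)^{(j-1)/2}$ for every fixed $j$ and small $\eps$.
The third is immediate from \eqref{eq:T}.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
Rapid decay implies that $\log^2d(\eps)=o(\log(1/\eps))$.

(a) In Theorem~\ref{thm:alg} we have $d\le d(\eps\delta/2)=\eps^{-o(1)}$, so $\eps'=\eps^{1+o(1)}$. Also $T_A\le T$.
By the first two properties in \eqref{eq:props}, $\poly(1/\eps)\,T(\eps')\le T(\eps^{1+\gamma})$ for all small $\eps$.

(b) Suppose that such an algorithm exists, and take a formula with $N$ variables and width $q=c\log N$.
Let $\eps_0$ be the largest power of $1/2$ that satisfies \eqref{eq:capacity}.
Then $\eps_0\to0$ as $N\to\infty$, and $\log_2T(2\eps_0)\le(1+o(1))N$.
The second property in \eqref{eq:props} gives $\log(1/\eps_0)=o(N)$.
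The third gives $N\le d(\eps_0)\log_2(1/\eps_0)$, and therefore
\begin{equation}\label{eq:width}
q\log N=o(\log(1/\eps_0)).
\end{equation}
So Theorem~\ref{thm:red} produces, in time $2^{o(N)}$, an instance for which a $(1-\eps)$-approximation with $\eps=\frac12\eps_0N^{-Cq}=\eps_0^{1+o(1)}$ decides satisfiability.
For large $N$, the assumed algorithm runs in time
\[
2^{o(N)}\,T(\eps^{1-\gamma})\le2^{o(N)}\,T\big((2\eps_0)^{1-\gamma/2}\big)\le2^{o(N)}\,T(2\eps_0)^{1-\gamma/2}\le2^{(1-\gamma/2+o(1))N}.
\]
The saving does not depend on $c$, which contradicts Hypothesis~\ref{hyp}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Let $D(x)$ be the number of $i\ge2$ with $\ln(1/\mu_i)\le x$, so that $D(x)=(1+o(1))(x/b)^{1/\beta}$.
For $t=e^{zL}$, the logarithm of the $i$th factor in \eqref{eq:T} is the length of the part of $[(1-2z)L,(1-z)L]$ that lies above $\ln(1/\mu_i)$. Hence
\[
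\ln T(\eps)=\max_{0\le z\le1/2}\int_{(1-2z)L}^{(1-z)L}D(x)\,dx,
\qquad
\ln E_\mu(\eps)=\frac12\int_0^LD(x)\,dx .
\]
The integral over $[0,L]$ is asymptotic to $I=\frac\beta{\beta+1}b^{-1/\beta}L^{1+1/\beta}$, and
\[
\frac{\ln T(\eps)}I\longrightarrow\max_{0\le z\le1/2}\Big[(1-z)^{1+1/\beta}-(1-2z)^{1+1/\beta}\Big].
\]
The maximum is attained where $1-z=2^\beta(1-2z)$, and it equals $(2^{\beta+1}-1)^{-1/\beta}$.
The upper bound now follows from Theorem~\ref{thm:law}(a).
A smaller constant would give time $n^{O(1)}T(\eps^{1-\gamma})$ for some $\gamma>0$.
In the proof of Theorem~\ref{thm:law}(b) we now have $\log(1/\eps_0)=\Theta(N^{\beta/(\beta+1)})$.
So \eqref{eq:width} holds for $q=N^a$ whenever $a<\beta/(\beta+1)$, and the rest of that proof applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The choice $t=2$ gives $\log T(\eps)=\Omega(\eps^{-1/\alpha})$.
Stirling's formula gives $\log T(\eps)\le\log E_\mu(\eps)=O(\eps^{-1/\alpha})$.
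The grid search of Section~\ref{sec:grid}, like the net of \citet{APKD}, takes time $\poly(n)\exp(O(\eps^{-1/\alpha}\log(1/\eps)))$. This gives (a).

For (b) we use the quasi-linear PCP of \citet{Di}, followed by the degree reduction of \citet{PY}.
In polynomial time, they map a CNF formula of length $m$ to a 3-CNF formula with $r\le m\log^{O(1)}m$ variables and $\Theta(r)$ clauses, in which each variable occurs $O(1)$ times.
Satisfiability is preserved. In the unsatisfiable case, every assignment violates $\Omega(r)$ clauses.

Impose $\xi_i\in\{0,1\}$ for each variable.
For a clause on the variables $i,j,l$, require $\xi_i+2\xi_j+4\xi_l$ to be one of the values in $\{0,\dots,7\}$ that satisfy it, and treat shorter clauses in the same way.
All weights are $1$, so $M\le7$ and $K=\Theta(r)$.
Given $\xi$, round it to the nearest Boolean vector.
For each violated clause, either its form at $\xi$ is at distance at least $1/2$ from the allowed set, or one of its variables moved by at least $1/14$.
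Since occurrences are bounded, $\Pi=\Omega(r)$ everywhere in the unsatisfiable case.

Apply Lemma~\ref{lem:gadget} with an integer $H=\Theta(r^\alpha)$ such that $H\ge28(r+1)^\alpha$.
Then $\lambda_i\le7/H\le i^{-\alpha}\lambda_1$ for $2\le i\le r+1$, so the instance is in $\mathcal C(\mu,1/2)$.
A $(1-\eps)$-approximation with a suitable $\eps=\Theta(r^{-\alpha})$ decides satisfiability.
Time $n^{O(1)}T(\eps^{1-\gamma})$ would then be $\exp(O(r^{1-\gamma}))$, contradicting the hypothesis.
\end{proof}

\noindent\textbf{Formulas of polynomial size.}
Finally, we recall why Hypothesis~\ref{hyp} follows from its analogue for formulas with $m=N^{O(1)}$ clauses of arbitrary width, using the width reduction of \citet{Sc}.
While some clause has more than $q$ literals, branch in two ways: either keep only its first $q$ literals, or set those literals to false.
A path has at most $m$ steps of the first kind and at most $N/q$ of the second.
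So there are at most $(m+N+1)^{N/q}$ leaves, each a formula of width at most $q$.
For $q=c\log N$ with $c$ large enough, this is at most $2^{\gamma N/2}$.
Hence time $2^{(1-\gamma)N}$ for all logarithmic widths gives time $2^{(1-\gamma/2+o(1))N}$ for all formulas of polynomial size.

\end{document}
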